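# CHOOSING THE PENALTY IN THE STEEPEST DESCENT SYSTEM WITH CONTROL. UNIVERSAL PENALTIES AND THE BOUNDARY OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty closed convex subset of a real Hilbert space. To minimize a convex function $\Phi_1$ over $S$, one may follow the system
$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,$$
where $\Phi_0$ is a penalty for $S$, both gradients are Lipschitz continuous on bounded sets, and the control $\varepsilon\notin L^1$ decreases to $0$. We call $\Phi_0$ *universal* if all trajectories converge weakly to a solution, for all such controls and all such $\Phi_1$ that are bounded below and have a minimizer on $S$. We prove that $\frac12(1+|x-a|^2)\,d(x,S)^2$, with $a\in S$, is always universal. This penalty need not be convex, and in $\mathbb R^n$ we determine when convexity can be kept. Every convex penalty is universal if and only if the boundary of $S$ contains no segment. Some convex penalty is universal if and only if the boundary contains no half-line. Some convex penalty handles all problems with a bounded solution set if and only if the boundary contains no line. When the boundary contains a segment, $\frac12d(x,S)^2$ guarantees convergence exactly for the controls in $L^3$.

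**Mathematics Subject Classification.** 34D05, 34G20, 37N40, 90C25.

**Keywords and phrases.** Steepest descent, slow control, exterior penalty, hierarchical minimization, convergence of trajectories.

## INTRODUCTION

Let $H$ be a real Hilbert space, $S\subset H$ a nonempty closed convex set and $\Phi_1$ a smooth convex function. Consider the problem
$$(\mathcal P)\qquad \min\{\Phi_1(x),\ x\in S\},$$
with solution set $C$. By Bruck's theorem [8], the trajectories of $\dot x+\nabla\Phi_1(x)\in-N_S(x)$ converge weakly whenever $C\ne\emptyset$. Cabot [9] replaced this inclusion by the differential equation $(SDC)$, in which the constraint enters only through a smooth penalty $\Phi_0$. For convex data in $\mathbb R^n$, he proved that bounded trajectories approach the set $C$. He obtained convergence to a point in several cases, notably when the boundary $\operatorname{bd}(S)$ contains no segment, and left the general case open [9, Sect. 2.3]. He also noted that $(\mathcal P)$ does not determine $\Phi_0$, and suggested two choices: half the squared distance to $S$, and the sum of the squared constraint violations.

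Subsequent works obtain convergence by keeping $\Phi_0$ fixed and restricting the control; see Cabot [10], Attouch and Czarnecki [4], Attouch, Cabot and Czarnecki [2], and Boţ, Chenchene, Csetnek and Hulett [7]. For the squared distance and an active constraint, their summability conditions amount to $\varepsilon\in L^2$. In another direction, one may add a Tikhonov term, whose coefficient must then be tuned to the penalty parameter (Peypouquet, Qu and Staudigl [15]).

We ask whether the freedom in $\Phi_0$ can replace these restrictions. *Can one choose the penalty, knowing only $S$, so that $(SDC)$ converges for every convex objective and every slow control?* To our knowledge this has not been asked before. Under the smoothness and monotonicity hypotheses of Section 1.1, the answer has two parts.

- Such a penalty exists for every $S$, in every Hilbert space. It suffices to multiply the squared distance by $1+|x-a|^2$, with $a\in S$ (Theorem 2.1).
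- In $\mathbb R^n$, it can be taken convex, or even quasi-convex, if and only if $\operatorname{bd}(S)$ contains no half-line (Theorem 2.5). On the orthant of $\mathbb R^n$, $n\ge2$, one must therefore give up convexity of the penalty in order to solve all convex problems with all slow controls.

Along the way, we answer the open question of [9] in the negative and show that its condition on segments is necessary. For the squared distance, we also replace $L^2$ by the exact class $L^3$ (Corollary 2.6).

Several ideas are borrowed. Comparing the trajectory with a path of almost minimizers goes back to Attouch and Cominetti [3] and Baillon and Cominetti [5]. Selecting a solution through a higher-order term is the viscosity principle of Attouch [1]. Our convex penalties have the form of Huber's loss with a variable scale [12]. Non-convergent central paths for smooth convex problems appear in Bolte and Pauwels [6]. The construction closest to our counterexamples is due to Morteza [13], who treats Nesterov's flow. He too uses averages of hinge functions and successive perturbations to produce oscillation along a segment or escape along a ray.

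Section 1 contains the hypotheses and the tools. The results are stated in Section 2 and illustrated in Section 3. The longer proofs are gathered in Section 4.

## 1. GENERAL RESULTS

### 1.1. Hypotheses and known facts

A function is *smooth* if it is of class $\mathcal C^1$ and its gradient is Lipschitz continuous on bounded sets. We write $d_Z$ for the distance to a set $Z$. Segments are never reduced to a point. The letters $c,K$ denote positive constants that may change from line to line. We use the following terms throughout.

- A *penalty* is a smooth function $\Phi_0\ge0$ whose set of zeros and set of critical points both equal $S$.
- An *objective* is a smooth convex function $\Phi_1$, bounded below, such that $C=\operatorname{argmin}_S\Phi_1\neq\emptyset$. We set $m=\min_S\Phi_1$. The constraint is *active* if $S\cap\operatorname{argmin}\Phi_1=\emptyset$, and *inactive* otherwise.
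- A *slow control* is a non-increasing Lipschitz function $\varepsilon:\mathbb R_+\to\mathbb R_+$ of class $\mathcal C^1$, tending to $0$, with $\int_0^\infty\varepsilon=+\infty$. Note that $\dot\varepsilon\in L^1$.

**Definition.** A penalty is *universal* if, for every objective and every slow control, each trajectory of $(SDC)$ converges weakly to a point of $C$. It is *boundedly universal* if this holds for all objectives for which $C$ is bounded.

We quote four facts from [9]. The last three assume $H=\mathbb R^n$.

- **(F1)** Each initial point gives a unique global trajectory, and $\dot x\in L^2$. If $x$ is bounded, then $\nabla\Phi_0(x(t))\to0$ [9, Prop. 1.1].
- **(F2)** If $\Phi_0$ is quasi-convex and $x$ is bounded, then $d_C(x(t))\to0$ [9, Thm. 2.1].
- **(F3)** If $\Phi_0$ is quasi-convex and all the sets $\{\Phi_0\le M\}\cap\{\Phi_1\le m\}$ are bounded, then $x$ is bounded [9, Prop. 2.3].
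- **(F4)** If $\Phi_0$ is convex and the constraint is inactive, then $x$ converges to a point of $C$ [9, Prop. 2.4].

Fact (F3) applies when $\Phi_1$ is coercive. It also applies when $\Phi_0$ is convex and $C$ is bounded, since the sets in question then have the same recession cone as $C$ [17, Sect. 8].

### 1.2. Interest of a weight

The following heuristic is not used in the proofs. Take $S=\{(u,y):y\le0\}$, $\Phi_0=(y^+)^2/(2w(u))$, and $\Phi_1\approx-y$ near $C$. The trajectory settles at height $y\approx\varepsilon w(u)$ and then drifts with velocity $\dot u\approx\frac12\varepsilon^2w'(u)$. At that height, the curvature of $\Phi_1$ contributes a drift of order $\varepsilon^3$ only. A non-constant weight therefore dominates the objective along $C$, while a constant weight lets the objective move the trajectory as soon as $\varepsilon\notin L^3$.

Convexity of $\Phi_0$ requires $w$ to be concave. A positive concave function is non-decreasing on a half-line and constant on a line, and this is the source of the obstructions.

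### 1.3. Preliminary lemmas

We call *residual* either of the following functions:

- $g=d_S$;
- $g=\big(\sum_{i=1}^N(\theta_i^+)^2\big)^{1/2}$, where the $\theta_i$ are smooth and convex, $S=\bigcap_i\{\theta_i\le0\}$, and on each bounded set $d_S\le Kg$ for some $K$.

The last bound holds if the $\theta_i$ are affine [11] or satisfy Slater's condition [16]. A residual is convex and Lipschitz continuous on bounded sets, and its square is smooth. The two penalties of [9] are constant multiples of $g^2$.

**Lemma 1.1.** *Let $g$ be a residual, $z_0\in S$, $0\ne p\in N_S(z_0)$ and $y(x)=\langle p,x-z_0\rangle$. There is $\mu>0$ such that $y\le\mu g$ on $H$ and such that, for each $z\in S$ with $y(z)=0$, some $v\in H$ satisfies*
$$\langle p,v\rangle=\mu,\qquad g(z+\sigma v)\le\sigma+O(\sigma^2)\quad(\sigma\to0^+).$$

*Proof.* For $g=d_S$, take $\mu=|p|$ and $v=p/|p|$. In the second case, fix $z$ and let $I=\{i:\theta_i(z)=0\}$. For every $\xi\in H$,
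$$g(z+\sigma\xi)=\sigma\Big(\sum_{i\in I}\big(\langle\nabla\theta_i(z),\xi\rangle^+\big)^2\Big)^{1/2}+O(\sigma^2).\tag{1.1}$$
Near $z$ we have $y\le|p|d_S\le Kg$. Hence $\langle p,\xi\rangle\le0$ whenever $\langle\nabla\theta_i(z),\xi\rangle\le0$ for all $i\in I$. By Farkas' lemma, $p=\sum_I\lambda_i\nabla\theta_i(z)$ with $\lambda\ge0$.

Choose such a $\lambda$ of least Euclidean norm. The optimality conditions of this quadratic program provide $\xi$ with $\lambda_i=\langle\nabla\theta_i(z),\xi\rangle^+$ for $i\in I$. Set $\mu=|\lambda|$ and $v=\xi/\mu$. Then $\langle p,v\rangle=\mu$, and (1.1) gives the estimate on $g$. By convexity, $y\le\sum_I\lambda_i\theta_i\le\mu g$. Together these facts show that $\mu=\sup_{H\setminus S}y/g$, which does not depend on $z$. $\square$

Fix an objective. If the constraint is active, take $z_0\in C$ and $p=-\nabla\Phi_1(z_0)$. For $z\in C$ we have $0=\Phi_1(z)-m\ge-y(z)\ge0$. Thus $y(z)=0$ and $z$ minimizes $\Phi_1+y$, so that $\nabla\Phi_1(z)=-p$. Let $\mu$ and $v=v(z)$ be given by Lemma 1.1. If the constraint is inactive, set $\mu=0$ and $v=0$. In both cases
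$$G:=\Phi_1-m+\mu g\ge0\quad\text{on }H,$$
and, for $z\in C$ and $\sigma$ in a bounded interval $[0,\sigma_0]$,
$$g(z+\sigma v)^2\le\sigma^2+K\sigma^3,\qquad\Phi_1(z+\sigma v)\le m-\mu\sigma+K\sigma^2.\tag{1.2}$$
We write $q=\nabla(g^2/2)$.

**Lemma 1.2.** *Let $z\in C$ and $\sigma_0>0$. There is $K$ such that, for all $x\in H$, $\rho>0$ and $s\ge0$ with $\sigma:=\mu s/\rho\le\sigma_0$,*
$$\langle\rho q(x)+s\nabla\Phi_1(x),\,x-z-\sigma v\rangle\ge\frac\rho2(g(x)-\sigma)^2+sG(x)-Ks\sigma^2.$$

*Proof.* By convexity and (1.2), the left side is at least
$$\frac\rho2\big(g(x)^2-\sigma^2-K\sigma^3\big)+s\big(G(x)-\mu g(x)+\mu\sigma-K\sigma^2\big).$$
It remains to substitute $\mu s=\rho\sigma$. $\square$

The next lemma is a form of an argument used in [5, 9].

**Lemma 1.3.** *Let $h\ge0$ be of class $\mathcal C^1$, let $\alpha,\beta\ge0$ be continuous with $\beta\in L^1$, and let $\ell>0$. Assume that, for large $t$, $h(t)\ge\ell$ implies $\dot h(t)\le-\alpha(t)+\beta(t)$. Then $h$ is bounded. If $\alpha\notin L^1$, then $\limsup h\le\ell$.*

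*Proof.* Let $T$ be large and $t\ge T$. Integrating from the last time in $[T,t]$ at which $h\le\ell$, or from $T$ if there is none, we get $h(t)\le\max\{\ell,h(T)\}+\int_T^\infty\beta$. If $\alpha\notin L^1$, then $h$ cannot stay above $\ell$ forever. We may then take $T$ arbitrarily large with $h(T)\le\ell$. $\square$

The last lemma will produce both penalties and objectives.

**Lemma 1.4.** *Let $H=\mathbb R^n$. Let $\gamma\ge0$ be convex with $\gamma^2$ smooth, and let $w$ be smooth, concave and positive on $Z=\{\gamma=0\}$. For measurable $E\subset(0,1)$, set*
$$\Pi_E(\gamma,w)(x)=\int_E\big(\gamma(x)-\lambda w(x)\big)^+d\lambda.$$
*This function is smooth and convex. On each bounded set, $|\nabla\Pi_E|\le K|E|$ with $K$ independent of $E$. The function $\Pi:=\Pi_{(0,1)}$ vanishes exactly on $Z$. It equals $\gamma^2/(2w)$ where $\gamma<w$, and $\gamma-w/2$ elsewhere.*

*Proof.* Only the assertions on the gradient need proof. We work on a bounded set and put $\nabla\gamma=0$ on $Z$. The function $\tau=\gamma/\max\{\gamma,w\}$ is Lipschitz continuous, and $\tau\le K\gamma$. For each $x$, the integrand is differentiable at $x$ for all but at most one $\lambda$. Dominated convergence gives
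$$\nabla\Pi_E=\varphi\nabla\gamma-\psi\nabla w,\qquad\varphi=|E\cap(0,\tau)|,\qquad\psi=\int_{E\cap(0,\tau)}\lambda\,d\lambda.$$
This proves the bound. The functions $\varphi,\psi$ are Lipschitz continuous, $\varphi\le K\gamma$, $\nabla\gamma$ is bounded, and $Q=\gamma\nabla\gamma$ is Lipschitz continuous. For $x\notin Z$ and any $x'$,
$$(\varphi\nabla\gamma)(x)-(\varphi\nabla\gamma)(x')=(\varphi(x)-\varphi(x'))\nabla\gamma(x')+\frac{\varphi(x)}{\gamma(x)}\big[Q(x)-Q(x')+(\gamma(x')-\gamma(x))\nabla\gamma(x')\big].$$
Hence $\varphi\nabla\gamma$, which vanishes on $Z$, is Lipschitz continuous too. $\square$

## 2. CONVERGENCE FOR ALL OBJECTIVES AND ALL SLOW CONTROLS

### 2.1. A universal penalty in Hilbert spaces

**Theorem 2.1.** *Let $S$ be a nonempty closed convex subset of a real Hilbert space, $g$ a residual and $a\in S$. Then*
$$\Phi_0(x)=\tfrac12\big(1+|x-a|^2\big)\,g(x)^2$$
*is a universal penalty. If the constraint is active and $\varepsilon\notin L^2$, every trajectory converges strongly to the projection of $a$ onto $C$.*

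Neither $C$ nor the trajectory is assumed to be bounded. Without the factor $1+|x-a|^2$, the same method gives the following result.

**Proposition 2.2.** *Let $H$ be a real Hilbert space and $\Phi_0=\frac\rho2g^2$, where $g$ is a residual and $\rho>0$ is a constant. For every objective and every slow control $\varepsilon\in L^3$, each trajectory converges weakly to a point of $C$.*

The proofs are given in Sections 4.1 and 4.2.

### 2.2. Weighted convex penalties

Let $H=\mathbb R^n$, and let $w$ be smooth, concave and positive on $S$. We say that a convex penalty *has weight $w$* if it equals $g^2/(2w)$ on a neighbourhood of $S$, for some residual $g$. By Lemma 1.4, $\Pi(g,w)$ is such a penalty. The penalties of [9] have constant weights.

**Theorem 2.3.** *Let $H=\mathbb R^n$ and let $\Phi_0$ be a convex penalty with weight $w$.*

*(i) Assume that $w$ is constant on no segment of $\operatorname{bd}(S)$. Then, for every objective and every slow control, each bounded trajectory converges to a point of $C$. In particular, $\Phi_0$ is boundedly universal. If the constraint is active and $\varepsilon\notin L^2$, the limit maximizes $w$ over $C$.*

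*(ii) Assume that $w$ is constant on a closed segment $\Gamma\subset\operatorname{bd}(S)$. For every slow control $\varepsilon\notin L^3$, there is a coercive objective with $C=\Gamma$ for which all trajectories are bounded and none converges.*

The proof is given in Sections 4.3 and 4.5.

### 2.3. Obstructions common to all quasi-convex penalties

**Theorem 2.4.** *Let $H=\mathbb R^n$, let $\Phi_0$ be any quasi-convex penalty, and let $\varepsilon\notin L^3$ be any slow control.*

*(i) If $\Gamma$ is a closed half-line in $\operatorname{bd}(S)$, there is an objective with $C=\Gamma$ for which every trajectory is unbounded.*

*(ii) If $\Gamma$ is a closed segment of a line contained in $\operatorname{bd}(S)$, there is a coercive objective with $C=\Gamma$ for which the trajectory fails to converge for a dense set of initial points. If $\Phi_0$ is convex, no trajectory converges.*

The proof is given in Sections 4.4 and 4.5.

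### 2.4. Classification of the constraint sets

**Theorem 2.5.** *Let $S\subset\mathbb R^n$ be nonempty, closed and convex.*

*(a) Every convex penalty is universal if and only if $\operatorname{bd}(S)$ contains no segment.*

*(b) Some convex penalty is universal if and only if $\operatorname{bd}(S)$ contains no half-line.*

*(c) Some convex penalty is boundedly universal if and only if $\operatorname{bd}(S)$ contains no line.*

*Statements (b) and (c) remain true with "quasi-convex" in place of "convex".*

*Proof.* For necessity, take $\varepsilon(t)=(1+t)^{-1/3}$. Apply Theorem 2.3(ii) to $\frac12d_S^2$ for (a), and apply Theorem 2.4 for (b) and (c).

For sufficiency, (F4) allows us to assume that the constraint is active. Then $S\ne H$ and $C\subset\operatorname{bd}(S)$.

(a) The convex set $C$ is a singleton, so (F3) and (F2) apply. This case is due to [9].

(c) If $S$ contained a line with direction $e$, then $S$ and $\operatorname{bd}(S)$ would be invariant under $\mathbb Re$. Hence $S$ contains no line. Since $S$ is an intersection of half-spaces, there are linearly independent vectors $p_1,\dots,p_n$ and reals $b_i$ such that $\langle p_i,\cdot\rangle\le b_i$ on $S$. The function
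$$w(x)=n+1-\sum_{i=1}^n\exp(\langle p_i,x\rangle-b_i)\tag{2.1}$$
is strictly concave and at least $1$ on $S$. By Theorem 2.3(i), $\Pi(d_S,w)$ is boundedly universal.

(b) The closed convex set $C$ contains no half-line, so it is bounded. The penalty constructed in (c) is therefore universal. $\square$

Combining Proposition 2.2, Theorem 2.3(ii) and Theorem 2.5(a), we settle the convergence problem for the two penalties of [9], control by control.

**Corollary 2.6.** *Let $H=\mathbb R^n$, let $\Phi_0$ be a positive multiple of the square of a residual, and let $\varepsilon$ be a slow control. All trajectories converge for all objectives if and only if $\varepsilon\in L^3$ or $\operatorname{bd}(S)$ contains no segment.*

## 3. PRACTICAL ASPECTS

### 3.1. Explicit penalties

If $0\in S$ and $g=d_S$, the system of Theorem 2.1 reads
$$\dot x+(1+|x|^2)(x-P_S(x))+d_S(x)^2\,x+\varepsilon(t)\nabla\Phi_1(x)=0.$$
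The third term is a Tikhonov term whose coefficient is the squared constraint violation, so there is no second parameter to tune. With the second residual no projection is needed, but one feasible point must still be known.

If $S\subset\mathbb R^n$ lies in the ball of radius $R$ centred at $0$, then $\Pi(g,\,2-|x|^2/R^2)$ is a convex universal penalty.

### 3.2. Illustrations

For $n\ge2$, the standard constraint sets fall into four classes.

| $S\subset\mathbb R^n$ | $\frac12d_S^2$ is universal | some convex penalty is universal | some convex penalty is boundedly universal |
|---|---|---|---|
| Euclidean ball | yes | yes | yes |
| cube | no | yes | yes |
| orthant | no | no | yes |
| half-space, or affine subspace of dimension $1,\dots,n-1$ | no | no | no |

The experiments of [9] use $\frac12d_S^2$ on the orthant of $\mathbb R^2$. There, among the slow controls $(1+t)^{-\delta}$ with $0<\delta\le1$, convergence holds for all objectives exactly when $\delta>1/3$. This includes the decay $1/\sqrt t$ tested in [9], which the $L^2$ condition excludes. In the last two rows of the table, Theorem 2.4 shows that no quasi-convex penalty works for a larger class of controls than the squared distance.

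**Remark 3.1.** We do not treat discretizations, non-monotone controls, or the quasi-convex objectives allowed in [9, Thm. 2.1]. Our counterexamples are smooth in the sense of Section 1.1, and we make no claim of higher regularity.

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Proof of Theorem 2.1

After a translation, $a=0$. Put $\rho(x)=1+|x|^2$, so that $\Phi_0$ is smooth and $\nabla\Phi_0=\rho q+g^2x$. By convexity of $g$, we have $\langle q(x),x-u\rangle\ge g(x)^2$ for $u\in S$. Taking $u=0$ gives $|\nabla\Phi_0|\ge|q|$, and taking $u=P_S(x)$ gives $|q|\,d_S\ge g^2$. Hence, on each bounded set,
$$c\,g\le|\nabla\Phi_0|\le Kg.\tag{4.1}$$
In particular, $\Phi_0$ is a penalty. Estimate (4.1) also holds when $\rho$ is a positive constant, and the next claim covers both choices of $\rho$.

**Claim 4.1.** *Let $x$ be a bounded trajectory. If $\lim|x(t)-z|$ exists for every $z\in C$ and $\int_0^\infty\varepsilon G(x)\,dt<\infty$, then $x$ converges weakly to a point of $C$.*

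*Proof.* The function $f(t)=\Phi_0(x(t))^{1/2}$ is locally Lipschitz continuous. It is comparable to $g(x(t))$ and to $|\nabla\Phi_0(x(t))|$, so it tends to $0$ by (F1). Where $f>0$, the equation gives $2f\dot f\le-cf^2+K\varepsilon f$. Where $f=0$, we have $\dot f=0$ almost everywhere. Thus $\dot f\le-cf+K\varepsilon$ almost everywhere. Since $|\dot x|\le K(f+\varepsilon)$, integration yields
$$|x(t)-x(s)|\le K\Big(f(s)+\int_s^t\varepsilon\Big)\qquad(s\le t).$$
Let $\delta>0$, and take $s$ so large that $\int_s^\infty\varepsilon G(x)\le\delta^2$. As $\varepsilon\notin L^1$, there is $t\ge s$ with $\int_s^t\varepsilon\le\delta$ and $G(x(t))\le\delta$. Since $G$ is Lipschitz continuous on bounded sets, $G(x(s))\le\delta+K(f(s)+\delta)$.

It follows that $G(x(s))\to0$, and then $\Phi_1(x(s))\to m$. By weak lower semicontinuity of $g$ and $\Phi_1$, all weak cluster points of $x$ lie in $C$. Opial's lemma [14] concludes the proof. $\square$

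Fix $z\in C$ and set
$$\sigma(t)=\frac{\mu\varepsilon(t)}{\rho(x(t))},\qquad\zeta(t)=z+\sigma(t)v,\qquad h(t)=\tfrac12|x(t)-\zeta(t)|^2.$$
The comparison point $\zeta$ depends on the trajectory itself. It is bounded, because $\sigma\le\mu\varepsilon(0)$. We have
$$\dot h=-\langle\rho q(x)+\varepsilon\nabla\Phi_1(x),x-\zeta\rangle-g^2\langle x,x-\zeta\rangle-\dot\sigma\langle v,x-\zeta\rangle.$$
Moreover, $|\dot\sigma|\le\mu|\dot\varepsilon|/\rho+2\sigma|\dot x|/\sqrt\rho$ and $|x-\zeta|\le K\sqrt\rho$. Lemma 1.2 therefore gives, without any bound on $x$,
$$\dot h\le-\frac\rho2(g-\sigma)^2-g^2\langle x,x-\zeta\rangle-\varepsilon G+K\big(\varepsilon\sigma^2+|\dot\varepsilon|+\sigma|\dot x|\big).\tag{4.2}$$

**Claim 4.2.** *The trajectory is bounded.*

*Proof.* When $|x|$ is large, $\langle x,x-\zeta\rangle\ge\rho/2$. Since $(g-\sigma)^2+g^2\ge\sigma^2/2$, the first two terms on the right of (4.2) then sum to at most $-\rho\sigma^2/4$. Also,
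$$\varepsilon\sigma^2+\sigma|\dot x|\le(\varepsilon(0)+1)\sigma^2+|\dot x|^2.$$
Thus, whenever $h$ exceeds a suitable constant, $\rho$ is so large that $\dot h\le K(|\dot\varepsilon|+|\dot x|^2)$. The right side is integrable by (F1), and Lemma 1.3 applies. $\square$

By (F1), (4.1) and the equation, we now have $g(x(t))\to0$ and
$$g^2\le K\big(|\dot x|^2+\varepsilon^2|\nabla\Phi_1(x)|^2\big).\tag{4.3}$$
We distinguish three cases.

**Case (a): $\varepsilon\in L^2$.** By (4.2) and (4.3), $\dot h+\varepsilon G$ is bounded above by an integrable function. Hence $h$ has a limit and $\int\varepsilon G<\infty$. Since $\zeta\to z$ and $z\in C$ is arbitrary, Claim 4.1 applies.

**Case (b): the constraint is inactive.** Here $\sigma=0$ and $G=\Phi_1-\min_H\Phi_1$. The descent lemma gives $|\nabla\Phi_1|^2\le KG$ on bounded sets. By (4.2) and (4.3),
$$\dot h+(\varepsilon-K\varepsilon^2)G\le K(|\dot x|^2+|\dot\varepsilon|),$$
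and we conclude as in case (a).

**Case (c): the constraint is active and $\varepsilon\notin L^2$.** Take $z=P_C(0)$ and $r>0$. We claim that there is $\eta>0$ such that, for large $t$,
$$|x(t)-z|\ge r\ \text{ and }\ G(x(t))\le\eta\quad\Longrightarrow\quad\langle x(t),x(t)-\zeta(t)\rangle\ge r^2/4.\tag{4.4}$$
Otherwise the conclusion fails at times $t_k\to\infty$ for which $|x(t_k)-z|\ge r$, $G(x(t_k))\to0$ and $x(t_k)\rightharpoonup\bar x$. Then $\bar x\in C$, so $\langle z,\bar x-z\rangle\ge0$. The identity $\langle x,x-z\rangle=|x-z|^2+\langle z,x-z\rangle$ gives $\liminf\langle x(t_k),x(t_k)-z\rangle\ge r^2$. This is a contradiction, since $\zeta\to z$.

Let $t$ be large with $h(t)\ge r^2$, so that $|x(t)-z|\ge r$. Note that $c\varepsilon\le\sigma\le\mu\varepsilon$.

- If $G\le\eta$, then by (4.4) the first two terms on the right of (4.2) sum to at most $-c\varepsilon^2$.
- If $G>\eta$, then by (4.3) the first three terms sum to at most $-\eta\varepsilon+K(\varepsilon^2+|\dot x|^2)$.

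In both situations, Young's inequality applied to $\sigma|\dot x|$ gives, for large $t$,
$$\dot h\le-c\varepsilon^2+K(|\dot\varepsilon|+|\dot x|^2).$$
By Lemma 1.3, $\limsup h\le r^2$. As $r$ is arbitrary, $x(t)\to z$ strongly. $\square$

### 4.2. Proof of Proposition 2.2

Fix $z\in C$ and define $\sigma,\zeta,h$ as above, with $\rho$ constant. Lemma 1.2 gives
$$\dot h+\varepsilon G\le K\varepsilon^3+K|\dot\varepsilon|\sqrt h\le K(\varepsilon^3+|\dot\varepsilon|)(1+h).$$
By Gronwall's lemma, $h$ is bounded, and the right side is then integrable. Hence $h$ has a limit, $\int\varepsilon G<\infty$, and Claim 4.1 applies. $\square$

### 4.3. Proof of Theorem 2.3(i)

By (F4), we may assume that the constraint is active. Set $F_s=\Phi_0+s(\Phi_1-m)$. For $z\in C$, put $\xi=\mu w(z)v$ and $h=\frac12|x-z-\varepsilon\xi|^2$. Since $F_s$ is convex and $x$ is bounded,
$$\dot h\le F_\varepsilon(z+\varepsilon\xi)-F_\varepsilon(x)+K|\dot\varepsilon|.\tag{4.5}$$
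Near $S$, the inequality $G\ge0$ gives
$$F_s\ge\frac{g^2}{2w}-s\mu g\ge-\tfrac12\mu^2s^2w.$$
By (1.2), $F_s(z+s\xi)\le-\frac12\mu^2s^2w(z)+Ks^3$ for small $s$. In view of (F2), we obtain for large $t$
$$\dot h\le\tfrac12\mu^2\varepsilon^2\big(w(x)-w(z)\big)+K\big(\varepsilon^3+|\dot\varepsilon|\big).\tag{4.6}$$

If $\varepsilon\in L^2$, then $|x(t)-z|$ has a limit for every $z\in C$. Taking for $z$ a cluster point of $x$ proves convergence.

If $\varepsilon\notin L^2$, let $B$ be a closed ball containing the trajectory. The maximizers of $w$ over $C\cap B$ form a convex subset of $\operatorname{bd}(S)$ on which $w$ is constant. There is therefore exactly one, say $z$. Let $r>0$. All cluster points of $x$ lie in $C\cap B$, so there is $\eta>0$ such that, for large $t$, $|x(t)-z|\ge r$ implies $w(x(t))\le w(z)-\eta$. By (4.6) and Lemma 1.3, $\limsup h\le r^2$. Thus $x(t)\to z$. Since $B$ may be taken arbitrarily large, $z$ maximizes $w$ over $C$.

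Bounded universality follows from (F3). $\square$

### 4.4. Proof of Theorem 2.4(i)

The following claim shows that a trajectory cannot stay too close to $C$, whatever the penalty.

**Claim 4.3.** *Let $H=\mathbb R^n$, let $\Phi_0$ be quasi-convex, and assume that the constraint is active and $\varepsilon\notin L^3$. Every bounded trajectory satisfies $\int_0^\infty\varepsilon\,d_C(x)^2dt=+\infty$.*

*Proof.* By (F2), $|\nabla\Phi_1(x(t))|\ge c$ for large $t$. Since $\nabla\Phi_0$ vanishes on $C$, we have $|\nabla\Phi_0(x)|\le Kd_C(x)$ along the trajectory. The equation gives $c\varepsilon\le|\dot x|+Kd_C(x)$, whence $\varepsilon^3\le K|\dot x|^2+K\varepsilon d_C(x)^2$. We conclude with (F1). $\square$

If $S$ contains a half-line $a_0+\mathbb R_+e$, quasi-convexity gives $\langle\nabla\Phi_0(x),a_0+re-x\rangle\le0$ for all $r\ge0$. Therefore
$$\langle\nabla\Phi_0(x),e\rangle\le0\qquad\text{for all }x.\tag{4.7}$$

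In this section and the next, $\Gamma\subset\operatorname{bd}(S)$ has endpoint $a_0$ and unit direction $e$. We choose a unit outer normal $\nu$ to $S$ at a relative interior point of $\Gamma$, and set $y(x)=\langle\nu,x-a_0\rangle$. Then $y\le0$ on $S$, $y=0$ on $\Gamma$, $\langle\nu,e\rangle=0$, and $y\le d_\Gamma$ everywhere.

Let $\Gamma=a_0+\mathbb R_+e$. Put $u(x)=\langle x-a_0,e\rangle$, $\omega=2-\exp(-u)$, and
$$\Phi_1=-y+\Pi(d_\Gamma,\omega).$$
By Lemma 1.4, $\Phi_1$ is smooth and convex, and $\Phi_1\ge-y+d_\Gamma-\omega/2\ge-1$. On $S$ it is non-negative and vanishes exactly on $\Gamma$, where its gradient is $-\nu$. Thus $C=\Gamma$ and the constraint is active.

Suppose that some trajectory is bounded. By (F2), it eventually stays in the region where $\Phi_1=-y+d_\Gamma^2/(2\omega)$. Using (4.7) and $\langle x-P_\Gamma(x),e\rangle\le0$, we find for large $t$
$$\frac d{dt}u(x)\ge\varepsilon\,\frac{\exp(-u)}{2\omega^2}\,d_\Gamma^2\ge c\,\varepsilon\,d_\Gamma^2.$$
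By Claim 4.3, $u(x(t))\to+\infty$, a contradiction. $\square$

### 4.5. Proof of Theorems 2.3(ii) and 2.4(ii)

Let $\Gamma=[a_0,a_1]$ and $D=|a_1-a_0|$. For a constant $A\ge0$ to be chosen, set
$$\gamma=\big(d_\Gamma^2+A(y^+)^2\big)^{1/2},\qquad\omega_j(x)=2-\frac{|x-a_j|^2}{D^2}\quad(j=0,1).$$
For measurable $E\subset(0,1)$, define
$$\Psi_E=-y+\Pi_E(\gamma,\omega_1)+\Pi_{(0,1)\setminus E}(\gamma,\omega_0).$$
By Lemma 1.4, $\Psi_E$ is smooth and convex. It is coercive, because
$$\Psi_E\ge-y+\gamma-\tfrac12\max\{\omega_0,\omega_1\}\ge-\tfrac12\max\{\omega_0,\omega_1\}.$$
As in Section 4.4, it is an objective with $C=\Gamma$ and $m=0$, and the constraint is active with $p=\nu$. By (F3) and (F2), all its trajectories are bounded and approach $\Gamma$. On each bounded set, Lemma 1.4 also gives
$$|\nabla\Psi_E-\nabla\Psi_{E'}|\le K|E\,\triangle\,E'|.\tag{4.8}$$

Say that $E$ has *type $1$* if it contains an interval $(0,\lambda)$, and *type $0$* if it is disjoint from such an interval. If $E$ has type $j$, then on a neighbourhood of $\Gamma$,
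$$\Psi_E=-y+\frac{\gamma^2}{2\omega_j}.\tag{4.9}$$

**Claim 4.4.** *Under the hypotheses of either theorem, $A$ can be chosen so that, for every $E$ of type $j$, every trajectory associated with $\Psi_E$ satisfies $\limsup|x(t)-a_j|\le D/3$.*

*Proof in the setting of Theorem 2.4(ii).* Take $A=0$. Applying (4.7) to $e$ and $-e$ gives $\langle\nabla\Phi_0,e\rangle=0$. Let $u(t)=\langle x(t)-a_j,e\rangle$. For large $t$, (4.9) yields
$$\dot u=-\varepsilon\Big(\frac{\langle x-P_\Gamma(x),e\rangle}{\omega_j}+\frac{d_\Gamma^2\,u}{D^2\omega_j^2}\Big).$$
We have $u\,\langle x-P_\Gamma(x),e\rangle\ge0$ and $0<\omega_j\le2$. Hence
$$u\dot u\le-\frac{\varepsilon\,d_\Gamma^2}{4D^2}\,u^2.$$
By Claim 4.3, $u\to0$. Since $d_\Gamma(x)\to0$, we get $x(t)\to a_j$.

*Proof in the setting of Theorem 2.3(ii).* Let $\mu$ be given by Lemma 1.1 for $p=\nu$, and put $\kappa=\mu^2w$. Let $\bar\kappa$ be the constant value of $\kappa$ on $\Gamma$, and let $L$ be a Lipschitz constant of $\kappa$ on $\{d_\Gamma\le1\}$. Near $\Gamma$ we have $\Phi_0\ge(y^+)^2/(2\kappa)$. By (4.9), the function $F_s=\Phi_0+s\Psi_E$ thus satisfies, near $\Gamma$,
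$$F_s\ge\frac{(y^+)^2}2\Big(\frac1\kappa+\frac{sA}{\omega_j}\Big)-sy+\frac s4d_\Gamma^2\ge-\frac{s^2\kappa}{2(1+sA\kappa/\omega_j)}+\frac s4d_\Gamma^2.$$
Now $\kappa\le\bar\kappa+Ld_\Gamma$, and $\frac s4d_\Gamma^2-\frac{s^2}2Ld_\Gamma\ge-\frac14L^2s^3$. Expanding the fraction and using $d_\Gamma(x(t))\to0$, we obtain, as $t\to\infty$,
$$F_\varepsilon(x)\ge-\frac{\bar\kappa\varepsilon^2}2+\varepsilon^3\Big(\frac{A\bar\kappa^2}{2\omega_j(x)}-\frac{L^2}4-o(1)\Big).\tag{4.10}$$

Next, let $v_j$ be given by Lemma 1.1 at $a_j$, and put $\xi_j=\mu w(a_j)v_j$. At the point $a_j+s\xi_j$ we have
$$y=s\bar\kappa,\qquad d_\Gamma\le s|\xi_j|,\qquad\omega_j=2-O(s^2),\qquad\Phi_0\le\tfrac12\bar\kappa s^2+O(s^3).$$
None of these estimates involves $A$ or $E$. Hence there is $M>0$, independent of $A$, $E$ and $j$, such that
$$F_s(a_j+s\xi_j)\le-\frac{\bar\kappa s^2}2+s^3\Big(\frac{A\bar\kappa^2}4+M+o(1)\Big)\qquad(s\to0^+).\tag{4.11}$$

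Choose $A$ so that $A\bar\kappa^2/68=M+L^2/4+2$. If $x$ is near $\Gamma$ and $|x-a_j|\ge D/3$, then $0<\omega_j(x)\le17/9$, so $1/(2\omega_j(x))\ge\frac14+\frac1{68}$. Let $h=\frac12|x-a_j-\varepsilon\xi_j|^2$. By (4.5), (4.10) and (4.11), for large $t$,
$$|x(t)-a_j|\ge D/3\quad\Longrightarrow\quad\dot h\le-\varepsilon^3+K|\dot\varepsilon|.$$
As $\varepsilon\notin L^3$, Lemma 1.3 applies with every $\ell>D^2/18$, which proves the claim. $\square$

It remains to alternate between the two types. Let $(x_i)_{i\ge0}$ be a dense sequence in $\mathbb R^n$, and let $j_k\in\{0,1\}$ be the parity of $k$. Start with $E_0=\emptyset$ and $\lambda_0=1$.

Suppose that $\lambda_k>0$ and a set $E_k$ of type $j_k$ have been constructed. By Claim 4.4, there is $t_k\ge k$ such that the trajectories for $\Psi_{E_k}$ issued from $x_0,\dots,x_k$ satisfy
$$|x(t_k)-a_{j_k}|<2D/5.\tag{4.12}$$
By (4.8) and continuous dependence on $[0,t_k]$, there is $\lambda_{k+1}\in(0,\lambda_k/2)$ such that these inequalities persist for every $\Psi_E$ with $|E\,\triangle\,E_k|\le\lambda_{k+1}$. Obtain $E_{k+1}$ from $E_k$ by adding the interval $(0,\lambda_{k+1})$ if $j_{k+1}=1$, and by removing it if $j_{k+1}=0$.

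Let $E$ be the set that agrees with $E_k$ on $[\lambda_{k+1},1)$ for every $k$, and take $\Phi_1=\Psi_E$. The trajectory issued from $x_i$ satisfies (4.12) for all $k\ge i$. Consequently $|x(t_{k+1})-x(t_k)|>D/5$ for all $k\ge i$, and this trajectory does not converge.

Finally, assume that $\Phi_0$ is convex. The distance between two trajectories is then non-increasing. Every initial point lies within $D/20$ of some $x_i$, so its trajectory satisfies $|x(t_{k+1})-x(t_k)|>D/10$ for all $k\ge i$. Hence no trajectory converges. $\square$
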